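\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\opt}{\mathfrak{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\np}[1]{\|#1\|_{(p)}}
\allowdisplaybreaks[2]
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}
\title{Sharp Error Bounds for the Neural Operator Yau--Yau Filter: Mesh-Uniform Stability, Rough Sensors, and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
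The neural operator filter (NOF) of Jiao, Chen and Yau runs the Yau--Yau recursion with a Fourier neural operator in place of the forward Kolmogorov solver. Its known error bound requires smooth coefficients, amplifies the network error exponentially in the number $N$ of time steps, and has order $\alpha/2$ on an $\alpha$-H\"older observation path. We make the amplification independent of $N$ and determine the optimal orders, for any bounded measurable drift. For a $\beta$-H\"older sensor with $2\alpha+\beta>1$, the pathwise order is $\min\{\alpha,2\alpha+\beta-1\}$, with a logarithmic factor when $\alpha+\beta=1$. No method using the same samples has a higher worst-case order, and none converges uniformly when $2\alpha+\beta\le1$. For the random observation and any bounded measurable sensor, the mean error is $O(N^{-1/2}\omega(N^{-1/2}))$, where $\omega(r)-r$ is the $L^2$ modulus of continuity of the sensor. We also prove a converse. In particular, the optimal order for a one-bit sensor is exactly $3/4$. On a cube in $\R^n$, a network with two Fourier layers and width $4(n+2)$ attains the mean rate.
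\end{abstract}

\begin{keyword}
Nonlinear filtering \sep Neural operator \sep Yau--Yau filter \sep Rough sensor \sep Optimal convergence rate
\end{keyword}
\end{frontmatter}

\section{Introduction}
A filter reconstructs a hidden state from noisy measurements as they arrive. The problem appears in navigation, tracking and data assimilation, where the sensors are often nonlinear and may saturate or quantize their input. Algorithms descended from the Kalman filter \cite{Kalman} propagate a few moments. Particle and PDE methods approximate the whole conditional distribution \cite{BC}.

The PDE methods start from the Duncan--Mortensen--Zakai (DMZ) equation for the unnormalized conditional density. The Yau--Yau filter \cite{YY} splits each time step into a forward Kolmogorov equation (FKE), which does not involve the data, and a multiplication by an exponential of the new observation increment. Its convergence is well understood for smooth coefficients. Order $\alpha$ on an $\alpha$-H\"older path goes back to \cite{YY,LY}, convergence in expectation is studied in \cite{SCY}, and Lipschitz dependence on the path in weighted spaces is proved in \cite{SZY}. Schemes of this type have order one in the mean \cite{Picard,GK}.

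Recently, Jiao, Chen and Yau \cite{JCY} replaced the FKE solver by a Fourier neural operator (FNO) \cite{Li}; see also the review \cite{Jiao}. Their main result \cite[Theorem 9]{JCY} concerns smooth coefficients and an $\alpha$-H\"older path $y$. It bounds the $L^2$ error of this neural operator filter (NOF) after $N$ steps by
\begin{equation}\label{old}
C_{\gamma,N}\,e^{2M\|h\|_\infty}\delta+CN^{-\alpha/2},\qquad
M\ge\sum_k|y(t_k)|+\sum_k|y(t_{k+1})-y(t_k)|.
\end{equation}
Here $h$ is the sensor, $\delta$ bounds the one-step network error, and $C_{\gamma,N}$ is of order $N$. For every nonzero path, $M$ grows at least linearly in $N$. Thus \eqref{old} gives convergence only for exponentially accurate networks.

The contributions of this paper are the following. The upper bounds allow any bounded measurable drift.
\begin{itemize}
\item We replace the exponential in \eqref{old} by a constant independent of $N$. For $\beta$-H\"older sensors with $2\alpha+\beta>1$ we obtain the order $\min\{\alpha,2\alpha+\beta-1\}$, up to a logarithm when $\alpha+\beta=1$ (Theorem \ref{thm:path}). The order and the range of exponents are optimal (Theorem \ref{thm:pathlow}).
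\item For the random observation we treat every bounded measurable sensor. The error is bounded through the $L^2$ modulus of continuity of $h$, without logarithmic loss (Theorem \ref{thm:mean}). Conversely, a rate achieved by any method forces the corresponding interior regularity of $h$ (Theorem \ref{thm:meanlow}).
\item We construct two-layer FNOs that attain these rates. On a cube, a width independent of $N$ suffices for the mean rate (Corollary \ref{cor}).
\end{itemize}

The closest earlier result to Theorem \ref{thm:mean} that we know is due to Kruse \cite{Kruse}, following Jentzen and R\"ockner \cite{JR}. It gives order $(1+r)/2$, $0\le r<1$, for a Milstein scheme when the noise coefficient preserves $H^r$ and the drift maps $L^2$ to $H^{r-1}$. In that framework a sensor with a jump requires $r<1/2$, and a transport term requires $r=0$. We borrow from \cite{Kruse} the Spijker norm for residuals. Our stability proof uses an exponential transform in the spirit of Hairer and Labb\'e \cite{HL}, and the condition $2\alpha+\beta>1$ has a counterpart in the Feynman--Kac theory for time-fractional Gaussian noise \cite{CHKN}. Lower bounds based on the unobserved Brownian bridges originate with Clark and Cameron \cite{CC}. The networks are built with emulation techniques from \cite{KLM,LLS,DLM}.

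Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

\textbf{Mathematical Notations:} The computational domain $D\subset\R^n$ is an open ball or cube. We write $H=L^2(D)$, with norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$, and $V=H_0^1(D)$, with dual $V'$. For $0<\beta\le1$, $C^{0,\beta}$ is the space of bounded $\beta$-H\"older functions on $\R^n$. The $\alpha$-H\"older seminorm of a path on $[0,T]$ is $[y]_\alpha$. Constants $c,C>0$ may change from line to line and never depend on the time step.

\section{Basic concepts and Preliminaries}
We consider the time-invariant system
\[
dx(t)=f(x(t))\,dt+dw(t),\qquad dy(t)=h(x(t))\,dt+dv(t),\qquad y(0)=0,
\]
on $[0,T]$. Here $w$ and $v$ are standard Brownian motions in $\R^n$ and $\R^m$, $v$ is independent of the signal $x$, the functions $f,h$ are measurable and locally bounded, and $x$ does not explode. The law $\PP$ of $y$ is then equivalent to Wiener measure $\tilde\PP$.

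As in \cite{YY,JCY}, the object to be computed is the solution of the DMZ equation on $D$,
\begin{equation}\label{dmz}
d\sigma=\mathcal L\sigma\,dt+\sigma h\cdot dy,\qquad \sigma|_{\partial D}=0,\qquad\sigma(0)=\sigma_0,
\end{equation}
where $\mathcal Lv=\frac12\Delta v-\nabla\cdot(fv)$ and the integral is It\^o's. The error of truncating $\R^n$ to $D$ is a separate matter, treated in \cite{YY,SCY}. Only the values of $f,h$ on $D$ enter \eqref{dmz}. In the analysis we therefore multiply them by a smooth cutoff equal to one on $D$, so that they are bounded and compactly supported.

Put $q=|h|^2/2$ and $A=\mathcal L-q=\frac12\Delta+B$. The operator $Bv=-\nabla\cdot(fv)-qv$ is bounded from $H$ to $V'$. The FKE is $\partial_tv=Av$, and the pathwise form of \eqref{dmz} for a smooth path is
\begin{equation}\label{pathdmz}
\partial_t\sigma^y=A\sigma^y+(h\cdot\dot y)\sigma^y,\qquad\sigma^y(0)=\sigma_0.
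\end{equation}
For smooth coefficients, $u=e^{-h\cdot y}\sigma^y$ solves the robust DMZ equation \cite{Davis}, which is the formulation used in \cite{JCY}. That equation contains derivatives of $h$, so we work with $\sigma$.

Let $S_t$, $P_t$, $Q_t$ be the Dirichlet semigroups generated by $A$, $\mathcal L$, $\frac12\Delta$. They are analytic, and G\aa rding's inequality $\ip{Aw}{w}\le-\frac14\|\nabla w\|^2+C\|w\|^2$ holds. We use the following standard facts \cite[Chapters 1 and 6]{Ouhabaz}. On bounded time intervals,
\begin{equation}\label{sg}
\begin{gathered}
\|S_t\|_{H\to H}+\|S_t\|_{V\to V}+\|S_t\|_{V'\to V'}+t\|AS_t\|_{H\to H}\le C,\\
\|S_t\|_{H\to V}+\|S_t\|_{V'\to H}+\|AS_t\|_{V\to H}\le Ct^{-1/2},
\end{gathered}
\end{equation}
and the kernels of $S_t$ and $tAS_t$ are bounded in modulus by $Ct^{-n/2}e^{-c|x-x'|^2/t}$. The same holds for $S_t^*$, $P_t$ and $Q_t$ with their generators. For fixed $T_0>0$ we also have
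\begin{equation}\label{square}
c\|z\|_{V'}^2\le\int_0^{T_0}\|S_tz\|^2dt\le C\|z\|_{V'}^2,\qquad
\int_0^{T_0}\|AS_tw\|^2dt\le C\|w\|_V^2,
\end{equation}
and likewise for $P_t$. Indeed, the first estimate holds for $Q_t$ by the spectral theorem. It passes to $S_t$ by Young's convolution inequality and
\begin{equation}\label{duh}
S_t-Q_t=\int_0^tS_{t-s}BQ_s\,ds=\int_0^tQ_{t-s}BS_s\,ds.
\end{equation}
The second estimate is the case $z=Aw$.

Smoothness at spatial scale $\sqrt t$ is measured by the $K$-functional
\[
\K_t(v)=\inf_{w\in V}\big(\|v-w\|^2+t\|w\|_V^2\big)^{1/2},
\]
which is a Hilbert norm on $H$. Applying \eqref{sg} separately to arguments in $H$ and in $V$ gives, for $0\le r\le t$,
\begin{gather}
\|(S_r-1)v\|+\sqrt t\,\|S_tv\|_V\le C\K_t(v),\label{K1}\\
|\ip{(S_r-1)S_{t-r}v}{w}|\le C\frac rt\,\K_t(v)\K_t(w).\label{K2}
\end{gather}

\section{Neural operator-based filter algorithm}
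\subsection{Neural operator}
An FNO extends its input from $D$ to a fixed torus, by zero or by odd reflection. It then applies a pointwise linear encoder, a number of Fourier layers
\[
v\mapsto\tanh\big(Wv+b(x)+\mathcal F^{-1}(\mathsf R\,\mathcal Fv)\big),
\]
and a pointwise linear decoder, and restricts the result to $D$. As in \cite{KLM}, the biases may depend on $x$. The \emph{width} is the number of channels. The FNO has \emph{$K$ modes} if $\mathsf R(k)=0$ for $|k|_\infty>K$ and the biases are trigonometric polynomials of degree at most $2K$ in each variable. Fourier transforms are taken exactly.

\subsection{Methodology for neural operator filter}
Let $\tau=T/N$ and $t_k=k\tau$. The forward operator of the FKE is $S:=S_\tau$. Given a Borel map $\G:H\to H$, the NOF is the recursion
\begin{equation}\label{nof}
\hat\sigma_0=\sigma_0,\qquad\hat\sigma_k=M_k\,\G(\hat\sigma_{k-1}),\qquad M_k=e^{h\cdot(y(t_k)-y(t_{k-1}))}.
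\end{equation}
The choice $\G=S$ is the Yau--Yau filter. The \emph{residuals} of the network are
\[
r_k=\G(\hat\sigma_{k-1})-S\hat\sigma_{k-1}.
\]
Following the deployed algorithm of \cite{JCY}, we normalize the input of an FNO $\G_\theta$. Its \emph{associated map} is $\G(v)=\|v\|_{L^1}\G_\theta(v/\|v\|_{L^1})$, with $\G(0)=0$.

\section{Theory}
We first bound the iterated recursion uniformly in the mesh, and then construct the networks. After that we give the error estimates and show that their rates are optimal. The pathwise upper bounds use the hypothesis
\begin{equation}\tag{H}\label{H}
\alpha,\beta\in(0,1],\qquad2\alpha+\beta>1,\qquad\|h\|_{C^{0,\beta}}\le\Lambda.
\end{equation}
Their constants depend only on $m,D,T,\|f\|_\infty,\alpha,\beta,\Lambda$.

\subsection{Stability of the iterated forward operator}
In this subsection we require only $N\tau\le T$. Call $z=(z_0,\dots,z_N)$ \emph{admissible} if $|z_k-z_j|\le2\Lambda|t_k-t_j|^\alpha$ for all $j,k$. For $u_0\in H$ define
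\begin{equation}\label{rec}
u_k=e^{h\cdot(z_k-z_{k-1})}Su_{k-1}.
\end{equation}
Multiplying the norms of the factors in \eqref{rec} loses the cancellation between increments. The next estimate retains it (proof in \ref{pf:stab}).

\begin{prop}\label{prop:stab}
Assume \eqref{H} and let $z$ be admissible. Then, for $0\le j<k\le N$,
\begin{gather}
\max_i\|u_i\|^2+\tau\sum_{i=1}^N\|Su_{i-1}\|_V^2\le C\|u_0\|^2,\label{energy}\\
\|e^{-h\cdot(z_k-z_j)}u_k-S^{k-j}u_j\|\le C(t_k-t_j)^{\alpha+\beta/2}\|u_j\|.\label{local}
\end{gather}
The same holds with $S^*$ in place of $S$ throughout.
\end{prop}

Using this proposition forwards and backwards in time, we obtain the sensitivity of the recursion to the data (proof in \ref{pf:sens}).

\begin{lem}\label{lem:sens}
Assume \eqref{H}. Let $z,z'$ be admissible with $z_0=z_0'$ and $z_N=z_N'$, and let $u,u'$ be the solutions of \eqref{rec} starting from the same $u_0$. Then
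\[
\|u_N-u_N'\|\le C\,\Theta_\tau\max_k|z_k-z_k'|\,\|u_0\|,\qquad
\Theta_\tau=1+\sum_{j\ge0:\,2^j\tau\le T}(2^j\tau)^{\alpha+\beta-1}.
\]
\end{lem}

\subsection{Neural-network approximation of the Forward Kolmogorov equation}
On a cube, let $\Pi$ be the projection onto the sine modes of degree at most $N$ in each variable, and put
\begin{equation}\label{euler}
\M=\Pi Q_\tau+\Pi\int_0^\tau Q_{\tau-s}B\Pi\,ds.
\end{equation}
This is one exponential Euler step for the FKE. In the following theorem a single set of weights serves all inputs (proof in \ref{pf:fno}).

\begin{thm}\label{thm:fno}
Let $f,h$ be bounded and measurable.
\begin{enumerate}[(a)]
\item For all $J,K\ge1$ there is an FNO with two Fourier layers, width $4J$ and $K$ modes whose associated map satisfies
\[
\|\G(v)-Sv\|\le C\Big(e^{-c\tau J^{2/n}}+\frac1{K\sqrt\tau}\Big)\|v\|\qquad(v\in H).
\]
\item If $D$ is a cube, there is an FNO with two Fourier layers, width $4(n+2)$ and $N$ modes whose associated map satisfies $\|\G(v)-\M v\|\le\tau^2\|v\|$ for all $v\in H$. It has $O(N^n)$ parameters.
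\end{enumerate}
\end{thm}

\subsection{Approximation error of neural operator filter}
Our first main result is the counterpart of \eqref{old} (proof in \ref{pf:path}). Set
\[
\varepsilon_N=\begin{cases}
N^{-\alpha},&\alpha+\beta>1,\\
N^{-\alpha}\log(2N),&\alpha+\beta=1,\\
N^{-(2\alpha+\beta-1)},&\alpha+\beta<1.
\end{cases}
\]

\begin{thm}\label{thm:path}
Let $f$ be bounded and measurable, assume \eqref{H}, and let $\sigma_0\in H$ and $[y]_\alpha\le\Lambda$. If smooth paths $y^l$ with $[y^l]_\alpha\le\Lambda$ converge uniformly to $y$, then $\sigma^{y^l}(t)$ converges in $H$ to a limit $\sigma^y(t)$ independent of the sequence. For every $\G$ and all $i\le N$,
\begin{equation}\label{main1}
\|\hat\sigma_i-\sigma^y(t_i)\|\le C\varepsilon_N\|\sigma_0\|+C\sum_{k=1}^i\|r_k\|.
\end{equation}
\end{thm}

\begin{rem}
For smooth coefficients, the robust DMZ solution $u$ is continuous in $y$ for the supremum norm, so $u=e^{-h\cdot y}\sigma^y$ for H\"older paths too. The iterate of \cite{JCY} is $\hat u_i(t_i)=e^{-h\cdot y(t_i)}\hat\sigma_i$. Hence \eqref{main1} replaces \eqref{old} by $C(N\delta+N^{-\alpha})$, for the same quantity in the same norm.
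\end{rem}

For the random observation there is further cancellation, and $h$ need not be continuous. Write $\np X=(\tilde\E\|X\|^p)^{1/p}$ and
\[
\omega(r)=r+\sup_{|a|\le r}\|h(\cdot+a)-h\|_{L^2(\R^n)},\qquad\varrho=\sqrt\tau\,\omega(\sqrt\tau).
\]
Translations are continuous in $L^2$, so $\varrho=o(N^{-1/2})$ for every sensor. If $h\in H^1$, then $\varrho=O(N^{-1})$. Our second main result is proved in \ref{pf:mean}.

\begin{thm}\label{thm:mean}
Let $f,h$ be bounded and measurable, $\sigma_0\in V\cap L^\infty$ and $2\le p<\infty$. Let $\sigma$ solve \eqref{dmz}, and put $R_i=\sum_{k=1}^iS^{i-k}r_k$. For every $\G$ and all $i\le N$,
\begin{equation}\label{main2}
\np{\hat\sigma_i-\sigma(t_i)}\le C\varrho+C\max_{k\le i}\np{R_k}\le C\varrho+C\sum_{k=1}^i\np{r_k}.
\end{equation}
The constants depend only on $p,m,D,T,\|f\|_\infty,\|h\|_\infty,\|\sigma_0\|_V,\|\sigma_0\|_\infty$.
\end{thm}

We now insert the networks of Theorem \ref{thm:fno} (proof in \ref{pf:cor}).

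\begin{cor}\label{cor}
\begin{enumerate}[(a)]
\item Suppose $\|\G(v)-Sv\|\le\delta\|v\|$ on $H$. Then the errors in Theorems \ref{thm:path} and \ref{thm:mean} are at most $Ce^{CN\delta}(\varepsilon_N+N\delta)\|\sigma_0\|$ and $Ce^{CN\delta}(\varrho+N\delta)$, respectively. In particular, a two-layer FNO of width $O((N\log 2N)^{n/2})$ with $O(N^{5/2})$ modes attains the rates $\varepsilon_N$ and $\varrho$.
\item On a cube, under the assumptions of Theorem \ref{thm:mean}, the FNO of Theorem \ref{thm:fno}(b) gives $\max_i\np{\hat\sigma_i-\sigma(t_i)}\le C\varrho$.
\end{enumerate}
\end{cor}

\begin{rem}
Since $\PP$ and $\tilde\PP$ are equivalent, these FNOs have terminal error $O(\varrho)$ in $\PP$-probability. Since $p$ is arbitrary, Markov's inequality and the Borel--Cantelli lemma also give $\max_i\|\hat\sigma_i-\sigma(t_i)\|=O(N^\epsilon\varrho)$ almost surely, for every $\epsilon>0$.
\end{rem}

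\subsection{Optimality of the rates}
A method that uses only the samples $y(t_k)$ cannot distinguish a path vanishing on the grid from the zero path. The next theorem therefore bounds the worst-case error of every such method from below (proof in \ref{pf:pathlow}).

\begin{thm}\label{thm:pathlow}
Let $f=0$, let $\sigma_0\in C_c^\infty(D)$ be a probability density, and let $\alpha,\beta\in(0,1]$ and $\Lambda>0$. For every large $N$ there are a smooth sensor and a smooth path with $\|h\|_{C^{0,\beta}}\le\Lambda$, $[y]_\alpha\le\Lambda$ and $y(t_k)=0$ for all $k$, such that
\[
\|\sigma^y(T)-\sigma^0(T)\|\ge c\max\{N^{-\alpha},N^{-(2\alpha+\beta-1)}\}.
\]
\end{thm}

Thus $\varepsilon_N$ is the minimax rate, up to the logarithm on the line $\alpha+\beta=1$. If $2\alpha+\beta\le1$, no method converges uniformly over the class.

In the mean, the lower bounds hold for each individual system. Define the smallest attainable error
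\[
\opt_N=\inf_\Phi\|\Phi(y(t_1),\dots,y(t_N))-\sigma(T)\|_{(2)},
\]
where $\Phi$ ranges over measurable $H$-valued maps. For a ball $D'$ with closure in $D$, let $\omega_{D'}(r)=\sup_{|a|\le r}\|h(\cdot+a)-h\|_{L^2(D')}$. The following is proved in \ref{pf:meanlow}.

\begin{thm}\label{thm:meanlow}
In the setting of Theorem \ref{thm:mean}, let $\sigma_0\ge0$ be nonzero and let $0<\beta\le1$.
\begin{enumerate}[(a)]
\item If $h$ is not almost everywhere constant on $D$, then $\liminf N\opt_N>0$.
\item If $\opt_N=O(N^{-(1+\beta)/2})$, then $\omega_{D'}(r)=O(r^\beta)$ for every $D'$.
\item Suppose $cr^\beta\le\omega_{D'}(r)\le\omega(r)\le Cr^\beta$ for some $D'$ and all small $r$. Then $\opt_N\asymp N^{-(1+\beta)/2}$. Moreover, for large $N$, every $\Phi$ has error at least $cN^{-(1+\beta)/2}$ with $\PP$-probability at least $c$.
\end{enumerate}
\end{thm}

\section{Examples}
We apply the theorems to three sensors; no simulations are involved. In each case $0\in D$, and $\sigma_0$ is a Gaussian density multiplied by a nonnegative smooth cutoff supported in $D$.

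\begin{exmp}[Cubic sensors]
The two benchmarks of \cite{JCY} have $h_j(x)=x_j^3$ and smooth drifts. Observation paths are $\alpha$-H\"older for every $\alpha<1/2$, so the orders in \eqref{old} are below $1/4$. Corollary \ref{cor} gives mean order $1$, which is optimal. Width $12$ suffices on an interval, and width $16$ on a square.
\end{exmp}

\begin{exmp}[One-bit sensor]
For $h(x)=\operatorname{sign}(x_1)$ and $0\in D'$, both $\omega(r)$ and $\omega_{D'}(r)$ are comparable to $r^{1/2}$. For every bounded measurable drift, the NOF attains mean order $3/4$, and no method based on the same samples does better.
\end{exmp}

\begin{exmp}[Compressive sensor]
For $n=1$ and $h(x)=|x|^{1/4}$, Theorem \ref{thm:path} gives pathwise order $2\alpha-3/4$ when $3/8<\alpha<3/4$. The $L^2$ modulus is comparable to $r^{3/4}$, so the optimal mean order is $7/8$.
\end{exmp}

\section{Conclusion}
Network residuals in the NOF add up with a constant independent of the mesh. Two-layer networks attain the optimal orders in the number of observations, also for sensors too rough for the robust DMZ equation. Our constants depend on the domain and the time horizon, and we prove the existence of good weights without analyzing training. We do not know whether the logarithm on the line $\alpha+\beta=1$ is necessary.

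\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:stab}}\label{pf:stab}
By shifting time and scaling, assume $j=0$, $z_0=0$ and $\|u_0\|=1$. Put $\ell=t_k$ and $\xi_i=z_i-z_{i-1}$, and let $z(t)=z_i$ on $[t_i,t_{i+1})$.

\noindent\textbf{Step 1: A smoothed exponent.}
Let $\Gamma_r=e^{r\Delta/2}$ be the heat semigroup on $\R^n$, and write $\dot\Gamma_r=\partial_r\Gamma_r$. Since $h\in C^{0,\beta}$,
\[
\|\Gamma_rh-h\|_\infty+r^{1/2}\|\nabla\Gamma_rh\|_\infty+r\|\dot\Gamma_rh\|_\infty+r^{3/2}\|\nabla\dot\Gamma_rh\|_\infty\le Cr^{\beta/2}.
\]
In place of the Davis exponent $h\cdot z(t)$ we use
\[
\Psi(t)=\sum_{0<t_i\le t}\Gamma_{t-t_i}h\cdot\xi_i
=\Gamma_th\cdot z(t)-\int_0^t\dot\Gamma_rh\cdot\big(z(t)-z(t-r)\big)\,dr.
\]
The second form follows from $\Gamma_{t-t_i}=\Gamma_t-\int_{t-t_i}^t\dot\Gamma_r\,dr$. It shows that
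\begin{equation}\label{psi}
\sup_{t\le\ell}\|\Psi(t)-h\cdot z(t)\|_\infty\le C\ell^{\alpha+\beta/2}.
\end{equation}
The $L^2(r,\ell)$ norm of $z-z(\cdot-r)$ is at most $C\sqrt\ell\,r^\alpha$ for $r\ge\tau$. For $r<\tau$ it is at most $C\tau^\alpha\sqrt{\ell r/\tau}$, because the difference vanishes except within time $r$ after a grid point. Let $b(t)=\|\nabla\Psi(t)\|_\infty$, defined off the grid. Minkowski's inequality gives
\begin{equation}\label{b}
\begin{aligned}
\|b\|_{L^2(0,\ell)}&\le C\ell^{\alpha+\beta/2}+C\sqrt\ell\Big(\tau^{\alpha-1/2}\int_0^\tau r^{\beta/2-1}dr+\int_\tau^\ell r^{\alpha+(\beta-3)/2}dr\Big)\\
&\le C\ell^{\alpha+\beta/2}.
\end{aligned}
\end{equation}
The last inequality uses $2\alpha+\beta>1$.

\noindent\textbf{Step 2: Energy estimate.}
Set $w(t)=e^{-\Psi(t)}S_{t-t_i}u_i$ on $[t_i,t_{i+1})$. The jump of $\Psi$ at $t_i$ is $h\cdot\xi_i$, so $w$ is continuous in $H$. Between grid points $\Psi$ is smooth and solves the heat equation. There the product rule gives, in $V'$,
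\[
\partial_tw=Aw+g,\qquad g=\nabla\Psi\cdot\nabla w+\big(\tfrac12|\nabla\Psi|^2-f\cdot\nabla\Psi\big)w.
\]
Testing with $w$ yields $\frac d{dt}\|w\|^2+c\|w\|_V^2\le C(1+b^2)\|w\|^2$. By \eqref{b} and Gronwall's inequality,
\[
\sup_{t\le t_N}\|w(t)\|^2+\int_0^{t_N}\|w\|_V^2\,dt\le C.
\]
For $t_i<t<t_{i+1}$, \eqref{sg} and \eqref{psi} give
\[
\|Su_i\|_V\le C\|e^{\Psi(t)}w(t)\|_V\le C(\|w(t)\|_V+b(t)).
\]
Squaring and integrating proves \eqref{energy}. Duhamel's formula and the Cauchy--Schwarz inequality give
\[
\|w(\ell)-S_\ell u_0\|\le C\int_0^\ell\|g\|\,dt\le C\big(\|b\|_{L^2(0,\ell)}+\|b\|_{L^2(0,\ell)}^2\big)\le C\ell^{\alpha+\beta/2}.
\]
Together with \eqref{psi}, this proves \eqref{local}. For $S^*$, the only change in $g$ is the sign of $f\cdot\nabla\Psi$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:sens}}\label{pf:sens}
Assume $\|u_0\|=1$. In this proof $M_k=e^{h\cdot(z_k-z_{k-1})}$.

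\noindent\textbf{Step 1: A bilinear estimate.}
Call a sequence of at most $N$ functions \emph{regular} if it has the form $\phi_k=\psi_k\chi_k$ with
\[
\|\psi_k\|_{C^{0,\beta}}\le C,\qquad\|\chi_k\|\le C,\qquad\tau\sum_k\|\chi_k\|_V^2\le C.
\]
Splitting $\psi_k=(\psi_k-\Gamma_t\psi_k)+\Gamma_t\psi_k$ gives $\phi_k=\phi_k^0+\phi_k^1$ with
\begin{equation}\label{split}
\|\phi_k^0\|\le Ct^{\beta/2},\qquad\|\phi_k^1\|_V\le C\big(t^{(\beta-1)/2}+\|\chi_k\|_V\big).
\end{equation}
Consequently,
\begin{equation}\label{reg}
\tau\sum_k\K_t(\phi_k)^2\le Ct^\beta\qquad(0<t\le T).
\end{equation}
We claim that every regular sequence satisfies
\begin{equation}\label{bil}
\sum_{k\ge1}|\ip{(S-1)u_k}{\phi_k}|\le C\Theta_\tau.
\end{equation}
Put $k_j=\max\{k+1-2^j,0\}$. Telescoping over these indices gives
\[
u_k=S^ku_0+\sum_{j\ge0:\,2^j\le k}S^{2^j-1}g_{j,k},\qquad g_{j,k}=u_{k_j}-S^{k_j-k_{j+1}}u_{k_{j+1}}.
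\]
Fix $j$ and let $\ell=2^j\tau$. By \eqref{energy} and \eqref{local}, $g_{j,k}$ differs in $H$ by at most $C\ell^{\alpha+\beta/2}$ from
\[
\big(1-e^{-h\cdot(z_{k_j}-z_{k_{j+1}})}\big)M_{k_j}\,Su_{k_j-1}.
\]
The multiplier here has $C^{0,\beta}$ norm at most $C\ell^\alpha$, and $k\mapsto k_j$ is injective for $k\ge2^j$. By \eqref{energy}, this sequence is $\ell^\alpha$ times a regular one. Hence $\tau\sum_k\K_\ell(g_{j,k})^2\le C\ell^{2\alpha+\beta}$. Now \eqref{K2}, \eqref{reg} and the Cauchy--Schwarz inequality give
\[
\sum_{k\ge2^j}|\ip{(S-1)S^{2^j-1}g_{j,k}}{\phi_k}|\le C\frac\tau\ell\sum_{k\ge2^j}\K_\ell(g_{j,k})\K_\ell(\phi_k)\le C\ell^{\alpha+\beta-1}.
\]
For the term $S^ku_0$, use \eqref{split} with $t=t_k$:
\[
|\ip{(S-1)S^ku_0}{\phi_k}|\le C\tau t_k^{\beta/2-1}+C\tau\|S^ku_0\|_V\big(t_k^{(\beta-1)/2}+\|\chi_k\|_V\big).
\]
We have $\|S^ku_0\|_V\le Ct_k^{-1/2}$, and $\tau\sum_k\|S^ku_0\|_V^2\le C$ by \eqref{energy} with $z=0$. So these terms have a bounded sum, and \eqref{bil} follows.

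\noindent\textbf{Step 2: Differentiation in the data.}
Fix $v$ with $\|v\|=1$ and let $F(z)=\ip{u_N}{v}$. Put $v_N=M_Nv$ and $v_k=M_kS^*v_{k+1}$. The sequence $v_N,\dots,v_1$ solves \eqref{rec} for $S^*$ with admissible data, so Proposition \ref{prop:stab} and Step 1 apply to it.

For $1\le k<N$, the variable $z_k$ enters only $M_k$ and $M_{k+1}$. Componentwise in $h$,
\[
\frac{\partial F}{\partial z_k}=\ip{hu_k}{S^*v_{k+1}}-\ip{Su_k}{hv_{k+1}}
=\ip{hu_k}{(S^*-1)v_{k+1}}-\ip{(S-1)u_k}{hv_{k+1}}.
\]
The term with $k=N-1$ is bounded. For $k\le N-2$, the sequences $hu_k=(hM_k)Su_{k-1}$ and $hv_{k+1}=(hM_{k+1})S^*v_{k+2}$ are regular by \eqref{energy}. Applying \eqref{bil} to the two recursions gives $\sum_{k=1}^{N-1}|\partial F/\partial z_k|\le C\Theta_\tau$. The admissible set is convex, so we may integrate along the segment from $z$ to $z'$. Taking the supremum over $v$ finishes the proof. \hfill$\square$

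\subsection{Proof of Theorem \ref{thm:fno}}\label{pf:fno}
\noindent\textbf{Step 1: Emulation.}
Taylor's formula gives, uniformly for bounded $a,b$,
\[
\frac1{4\eta^2\tanh''(1)}\sum_{s,s'=\pm1}ss'\tanh\big(1+\eta(sa+s'b)\big)=ab+O(\eta^2).
\]
Take $a$ to be a truncated Fourier multiplier applied to the input of a layer, and $b$ a trigonometric polynomial supplied as a bias. Such multipliers map bounded sets of $L^1$ to bounded sets of $L^\infty$. Four channels therefore compute $ab$ to any accuracy, uniformly on bounded sets of inputs. The final linear combination is absorbed into the next multiplier or the decoder.

It follows that a linear map built from two successive stages, each with at most $J$ such products, is a uniform limit on $\{\|v\|_{L^1}\le1\}$ of two-layer FNOs of width $4J$. Since $\|v\|_{L^1}\le C\|v\|$, the associated maps approximate it with error an arbitrarily small multiple of $\|v\|$.

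\noindent\textbf{Step 2: Part (a).}
The operator $S$ is compact. Let $S=\sum_js_j\ip{\cdot}{a_j}a_j'$ be its singular value decomposition, with $s_j$ decreasing. Let $\nu(t)$ be the $J$-dimensional volume spanned by $S_ta_1,\dots,S_ta_J$. Liouville's formula \cite[Chapter V]{Temam} states that $\nu'/\nu=\sum_{j\le J}\ip{Aw_j}{w_j}$, where $(w_j)$ is an orthonormal basis of their span. The Dirichlet eigenvalues of $-\Delta$ satisfy $\lambda_j\ge cj^{2/n}$. G\aa rding's inequality and the variational principle for eigenvalue sums thus give $\nu'/\nu\le-cJ^{1+2/n}+CJ$. Since $s_J^J\le\nu(\tau)$, we obtain $s_J\le Ce^{-c\tau J^{2/n}}$.

Use extension by zero, and let $\Pi_K$ be Fourier truncation on the torus. The map
\[
v\mapsto\sum_{j\le J}s_j\Big(\int\Pi_Ka_j\,\Pi_Kv\Big)\Pi_Ka_j',
\]
with integrals over the torus, has the form in Step 1, because integration is a multiplier supported on the zero mode. Regard $\Pi_K$ as a self-adjoint contraction on $H$ by restriction. Then the displayed map is within $s_J$ of $\Pi_KS\Pi_K$ in operator norm. Finally, $\|(1-\Pi_K)w\|\le CK^{-1}\|w\|_V$, so
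\[
\|S-\Pi_KS\Pi_K\|_{H\to H}\le\|(1-\Pi_K)S\|_{H\to H}+\|(1-\Pi_K)S^*\|_{H\to H}\le\frac C{K\sqrt\tau}.
\]

\noindent\textbf{Step 3: Part (b).}
Place a vertex of the cube at the origin and use the torus of twice the side length. Extend $v$ oddly and $q$ evenly in all variables. Extend $f_i$ oddly in $x_i$ and evenly in the other variables. Then $\Pi$ and $Q_s$ are Fourier multipliers, and $B$ is given by the same formula on the torus.

Only the Fourier coefficients of $f_i$ and $q$ of degree at most $2N$ enter $\Pi B\Pi$, so we may truncate these functions at that degree. The first stage forms the $n+2$ products $1\cdot\Pi v$, $q\Pi v$, $f_i\Pi v$. By \eqref{euler}, $\M v$ is a truncated multiplier applied to them. Step 1 now applies. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:path}}\label{pf:path}
Let $U_\tau^y(t)$ be the output of \eqref{nof} with $\G=S$ at a grid time $t$. On the grid of step $\tau/2$, both $U_{\tau/2}^y(t)$ and $U_\tau^y(t)$ are instances of \eqref{rec}, with data $z_k=y(k\tau/2)$ and $z_k'=y(\lfloor k/2\rfloor\tau)$. These data are admissible, have the same endpoints, and differ by at most $\Lambda\tau^\alpha$. Lemma \ref{lem:sens} gives
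\begin{equation}\label{dyadic}
\|U_\tau^y(t)-U_{\tau/2}^y(t)\|\le C\tau^\alpha\Theta_{\tau/2}\|\sigma_0\|.
\end{equation}

Suppose first that $y$ is smooth. Duhamel's formula for \eqref{pathdmz} shows that $\sigma^y(t_k)-M_kS\sigma^y(t_{k-1})$ equals
\[
\int_{t_{k-1}}^{t_k}\big[S_{t_k-s}(h\sigma^y(s))-hS\sigma^y(t_{k-1})\big]\cdot\dot y(s)\,ds+O(\tau^2).
\]
This is $o(\tau)$ uniformly in $k$, since $\sigma^y$ is continuous in $H$ and $S_r\to1$ uniformly on compact sets. By \eqref{energy}, $U_{2^{-j}\tau}^y(t)\to\sigma^y(t)$. Summing \eqref{dyadic} over the refinements gives
\begin{equation}\label{yy}
\|U_\tau^y(t)-\sigma^y(t)\|\le C\tau^\alpha\Theta_\tau\|\sigma_0\|.
\end{equation}
The constant depends on $y$ only through $\Lambda$, and the bound holds whenever $t\le T$ is a multiple of $\tau$.

For fixed $t$, \eqref{yy} with $\tau=t/N'$, $N'\to\infty$, shows that $\sigma^{y^l}(t)$ is approximated uniformly in $l$ by continuous functions of finitely many samples of $y^l$. Hence $\sigma^{y^l}(t)$ converges, its limit depends only on $y$, and \eqref{yy} holds for the limit. Approximating sequences exist by mollification. For $\tau=T/N$ we have $\tau^\alpha\Theta_\tau\le C\varepsilon_N$.

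Finally,
\[
\hat\sigma_i-U_\tau^y(t_i)=\sum_{k=1}^i(M_iS)\cdots(M_{k+1}S)M_kr_k.
\]
Each product is bounded uniformly by \eqref{energy}, which proves \eqref{main1}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mean}}\label{pf:mean}
We work under $\tilde\PP$. Put $\omega_\tau=\omega(\sqrt\tau)$ and $dZ=q\,ds+h\cdot dy$. Note that $\omega_\tau\ge\sqrt\tau$ and $\varrho\ge\tau$. The mild form of \eqref{dmz} is
\begin{equation}\label{mild}
\sigma(t)=S_t\sigma_0+\int_0^tS_{t-s}(\sigma(s)\,dZ_s).
\end{equation}

\noindent\textbf{Step 1: A norm adapted to the sensor.}
For a random field $X$ define
\[
|X|_*=\operatorname*{ess\,sup}_{x\in D}\big(\tilde\E|X(x)|^p\big)^{1/p},\qquad
[X]=\omega_\tau|X|_*+\big(\tilde\E\,\K_\tau(X)^p\big)^{1/p}.
\]
For $g\in\{q,h_1,\dots,h_m\}$ and predictable $X_s$ we claim that
\begin{equation}\label{three}
[S_tX]+t[AS_tX]\le C[X],\qquad\Big[\int X_s\,dy_j\Big]^2\le C\int[X_s]^2ds,\qquad[gX]\le C[X].
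\end{equation}
The first bound follows from the Gaussian kernel bounds and the boundedness of $S_t$ and $tAS_t$ on both $H$ and $V$. The second is the Burkholder--Davis--Gundy (BDG) inequality, applied for almost every $x$ and in the Hilbert norm $\K_\tau$. Its constant does not depend on the Hilbert space.

For the third, let $\bar g$ be the mollification of $g$ at radius $\sqrt\tau$. Then $\|g-\bar g\|+\sqrt\tau\|\nabla\bar g\|\le C\omega_\tau$. The decomposition $gX=g(X-SX)+(g-\bar g)SX+\bar gSX$ and \eqref{K1} give
\[
\K_\tau(gX)\le C\K_\tau(X)+\|(g-\bar g)SX\|+\sqrt\tau\,\|(\nabla\bar g)SX\|.
\]
For deterministic $\phi$, Minkowski's inequality with $p\ge2$ gives $\np{\phi\,SX}\le\|\phi\|\,|SX|_*\le C\|\phi\|\,|X|_*$. This proves \eqref{three}.

We have $[\sigma_0]\le C\omega_\tau$. Applying \eqref{three} to the Picard iterates of \eqref{mild}, and then Fatou's lemma, gives the first of the bounds
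\begin{equation}\label{regsig}
[\sigma(t)]\le C\omega_\tau,\qquad[\sigma(t)-\sigma(s)]^2\le C\omega_\tau^2\,\frac{t-s}t\qquad(0\le s<t\le T).
\end{equation}
For the second, \eqref{three} implies $[(S_{a+d}-S_a)X]\le C\min\{1,d/a\}[X]$. Subtract the two instances of \eqref{mild} and put $d=t-s$. The left side is then at most
\[
C\omega_\tau^2\Big(\min\{1,d/s\}^2+\int_0^s\min\{1,d/a\}^2da+d\Big)\le C\omega_\tau^2\,d/t.
\]

\noindent\textbf{Step 2: Shifting the semigroup.}
Fix $t\le T$. Let $a(s)\ge0$ be deterministic and measurable with $|a(s)-(t-s)|\le\tau$, and put $D_s=S_{a(s)}-S_{t-s}$. We claim that
\begin{equation}\label{shift}
\Big\|\int_0^tD_s(\sigma(s)\,dZ_s)\Big\|_{(p)}\le C\varrho.
\end{equation}
If $t-s\le2\tau$, then $\|D_sw\|\le C\K_\tau(w)$ by \eqref{K1}. Otherwise $\|D_sw\|\le C\tau\|AS_{(t-s)/2}w\|$. Split $w$ into a part in $H$ and a part in $V$, and use \eqref{sg} and \eqref{square}. This gives
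\[
\|D_sw\|^2\le\frac{C\tau}{t-s}\K_\tau(w)^2,\qquad\int_0^t\|D_sw\|^2ds\le C\tau\K_\tau(w)^2.
\]
By BDG and Cauchy--Schwarz, it suffices to bound the $L^p(\tilde\PP)$ norm of $(\int_0^t\|D_s(g\sigma(s))\|^2ds)^{1/2}$ for $g$ as in Step 1. In this Lebesgue integral we may write $\sigma(s)=\sigma(t)+(\sigma(s)-\sigma(t))$. By \eqref{three} and \eqref{regsig}, the norm is at most
\[
C\sqrt\tau\,[\sigma(t)]+C\Big(\int_0^t\frac\tau{t-s}[\sigma(t)-\sigma(s)]^2ds\Big)^{1/2}\le C\sqrt\tau\,\omega_\tau.
\]

\noindent\textbf{Step 3: One time step.}
Let $\varrho_k=\varrho+\sup_{r\le\tau}\|(S_r-1)S_{t_{k-1}}\sigma_0\|$. The square of the supremum is at most $C\tau$ for $k=1$, and at most $C\tau\int_{t_{k-2}}^{t_{k-1}}\|AS_s\sigma_0\|^2ds$ for $k\ge2$. From \eqref{sg} and \eqref{square} we get
\begin{equation}\label{rhok}
\varrho_k\le\varrho+C\tau t_k^{-1/2},\qquad\tau\sum_k\varrho_k^2\le C\varrho^2.
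\end{equation}
Apply $S_r-1$ to \eqref{mild} and use \eqref{shift} with $a(s)=t-s+r$. This yields
\begin{equation}\label{smooth}
\np{(S_r-1)\sigma(t_{k-1})}\le C\varrho_k\qquad(0\le r\le\tau).
\end{equation}
On $(t_{k-1},t_k]$ put $M(s)=e^{h\cdot(y(s)-y(t_{k-1}))}$, so that $dM=M\,dZ$ by It\^o's formula. The process $Y(s)=\sigma(s)-M(s)\sigma(t_{k-1})$ satisfies
\[
Y(s)=(S_{s-t_{k-1}}-1)\sigma(t_{k-1})+\int_{t_{k-1}}^s(S_{s-r}-1)(\sigma(r)\,dZ_r)+\int_{t_{k-1}}^sY(r)\,dZ_r.
\]
The middle term has norm at most $C\sqrt\tau\sup_r[\sigma(r)]\le C\varrho$, by \eqref{K1} and \eqref{three}. BDG and Gronwall's inequality give $\np{Y(s)}\le C\varrho_k$.

\noindent\textbf{Step 4: Accumulation.}
Let $e_k=\hat\sigma_k-\sigma(t_k)$ and $w_k=\G(\hat\sigma_{k-1})=S\hat\sigma_{k-1}+r_k$. The field $w_k$ is determined by the observations up to $t_{k-1}$, and $\hat\sigma_k=w_k+\int_{t_{k-1}}^{t_k}M(s)w_k\,dZ_s$. Iterating this identity and subtracting \eqref{mild},
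\begin{align*}
e_i=R_i&+\sum_{k\le i}\int_{t_{k-1}}^{t_k}(S_{t_i-t_k}-S_{t_i-s})(\sigma(s)\,dZ_s)\\
&+\sum_{k\le i}\int_{t_{k-1}}^{t_k}S_{t_i-t_k}\big((M(s)w_k-\sigma(s))\,dZ_s\big).
\end{align*}
The first sum is bounded by \eqref{shift}. In the second,
\[
M(s)w_k-\sigma(s)=M(s)\big(Se_{k-1}+r_k+(S-1)\sigma(t_{k-1})\big)-Y(s).
\]
The variable $\|M(s)\|_\infty$ has bounded moments and is independent of the expression in parentheses. Also $r_k=R_k-SR_{k-1}$. Hence BDG and Step 3 give
\[
\np{e_i}^2\le C\varrho^2+C\max_{k\le i}\np{R_k}^2+C\tau\sum_{k<i}\np{e_k}^2.
\]
The discrete Gronwall inequality proves \eqref{main2}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}
(a) Let $e_k$ denote the error in either theorem. Insert $\|r_k\|\le\delta(\|e_{k-1}\|+\|\sigma(t_{k-1})\|)$ into \eqref{main1} or \eqref{main2} and apply the discrete Gronwall inequality. The exact solution is bounded by \eqref{energy} and \eqref{yy} in the first case, and by \eqref{regsig} in the second. With $J=\lceil C(N\log2N)^{n/2}\rceil$ and $K=\lceil N^{5/2}\rceil$, Theorem \ref{thm:fno}(a) gives $\delta\le CN^{-2}$. Finally, $N^{-1}\le C\varepsilon_N$ and $N^{-1}\le C\varrho$.

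(b) By \eqref{duh},
\[
E:=\M-S=-(1-\Pi)S+\Pi\int_0^\tau Q_{\tau-s}B(\Pi-S_s)\,ds.
\]
The sine expansion gives $\|(1-\Pi)w\|\le C\tau\|w\|_V$ and $\|(1-\Pi)w\|_{V'}\le C\tau^2\|w\|_V$. Therefore
\begin{equation}\label{E}
\begin{aligned}
\|Ev\|&\le C\tau\|Sv\|_V+C\int_0^\tau(\tau-s)^{-1/2}\|(\Pi-S_s)v\|\,ds,\\
\|Ev\|_{V'}&\le C\tau^2\|Sv\|_V+C\int_0^\tau\|(\Pi-S_s)v\|\,ds.
\end{aligned}
\end{equation}
For arbitrary $v\in H$, \eqref{sg} and \eqref{E} imply $\|S^jEv\|\le C\tau t_{j+1}^{-1/2}\|v\|$ for $0\le j<N$.

For $v=\sigma(t_{k-1})$ we can do better. By \eqref{K1} and \eqref{regsig}, $\tau\|Sv\|_V$ has $L^p(\tilde\PP)$ norm at most $C\varrho$. Moreover,
\[
\|(\Pi-S_s)v\|\le\|(1-S_s)v\|+\|(1-S)v\|+C\tau\|Sv\|_V,
\]
so $\np{(\Pi-S_s)v}\le C\varrho_k$ by \eqref{smooth}. Then \eqref{E} and \eqref{rhok} give $\np{Ev}\le C\varrho$ and $\np{S^jEv}\le C\tau t_j^{-1/2}\varrho_k$ for $j\ge1$. Also $\tau\sum_{k<i}t_{i-k}^{-1/2}\varrho_k\le C\varrho$ by \eqref{rhok}.

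The residual $r_k$ is within $\tau^2\|\hat\sigma_{k-1}\|$ of $E\sigma(t_{k-1})+Ee_{k-1}$. With $\epsilon_i=\max_{k\le i}\np{e_k}$, we conclude that
\[
\np{R_i}\le C\varrho+C\tau\sum_{j=1}^it_j^{-1/2}\epsilon_{i-j}.
\]
The right side is nondecreasing in $i$. By \eqref{main2} it also bounds $\epsilon_i$, up to a constant. The weakly singular discrete Gronwall inequality gives $\epsilon_N\le C\varrho$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pathlow}}\label{pf:pathlow}
We use one observation channel and set the others to zero. Let $X$ be a Brownian motion with initial density $\sigma_0$. The event $\mathcal A$ that $X$ stays in $D$ up to time $T$ has positive probability. The Feynman--Kac formula for \eqref{pathdmz} reads
\[
\int_D\sigma^y(T)=\E[\chi e^I],\qquad I=\int_0^Th(X_t)\dot y(t)\,dt,\qquad\chi=1_{\mathcal A}\,e^{-\int_0^Tq(X_t)dt}\ge c1_{\mathcal A}.
\]
Since $D$ is bounded, it suffices to bound the difference of total masses from below. Put $\lambda^2=2\pi/\tau$. Below, $a>0$ is a constant small enough to ensure the H\"older bounds.

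\noindent\textbf{Step 1: The exponent $\alpha$.}
Fix a small smooth $h\ge0$ that vanishes on the support of $\sigma_0$ but not on all of $D$. Take $y(t)=a\lambda^{-2\alpha}(\cos\lambda^2t-1)$. The function
\[
\gamma(t)=\E[\chi h(X_t)]=\ip{hS_t\sigma_0}{S_{T-t}^*1}
\]
satisfies $\gamma(0)=0<\gamma(T)$. Its derivative is integrable, since $|\gamma'(t)|\le C\|S_t\sigma_0\|_V\|S_{T-t}^*1\|_V$. By $e^I-1\ge I$ and the Riemann--Lebesgue lemma,
\[
\E[\chi(e^I-1)]\ge\int_0^T\gamma\dot y\,dt=-\int_0^T\gamma'y\,dt=a\lambda^{-2\alpha}(\gamma(T)+o(1))\ge cN^{-\alpha}.
\]

\noindent\textbf{Step 2: The exponent $2\alpha+\beta-1$.}
Take $h(x)=a\lambda^{-\beta}\cos\lambda x_1$ and $y(t)=a\lambda^{-2\alpha}\sin\lambda^2t$. A cutoff of $h$ outside $D$ does not change $\chi e^I$. The function $\kappa(s)=(4\sin s-2\cos s)/5$ solves $\kappa'-\kappa/2=\cos$. It\^o's formula for $\kappa(\lambda^2t)\cos(\lambda X_t^1)$ gives
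\[
I=a^2\lambda^{1-2\alpha-\beta}\big(L_T+O(\lambda^{-1})\big),\qquad L_t=\int_0^t\kappa(\lambda^2s)\sin(\lambda X_s^1)\,dX_s^1.
\]
The quadratic variation of $L$ is $\frac12\int_0^t\kappa(\lambda^2s)^2(1-\cos2\lambda X_s^1)\,ds$. It tends to $t/5$ in mean square, because $\kappa^2$ has mean $2/5$ and
\[
|\E[\cos(2\lambda X_s^1)\cos(2\lambda X_r^1)]|\le e^{-2\lambda^2|s-r|}.
\]
By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $L_T$ converges in law to $\mathcal N(0,T/5)$. For small $c$ and large $N$, the event $|I|<c\lambda^{1-2\alpha-\beta}$ therefore has at most half the probability of $\mathcal A$. Consequently,
\[
\int_D\Big(\frac{\sigma^y(T)+\sigma^{-y}(T)}2-\sigma^0(T)\Big)=\E[\chi(\cosh I-1)]\ge\tfrac12\E[\chi I^2]\ge cN^{1-2\alpha-\beta}.
\]
One of the paths $\pm y$ has the required property. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:meanlow}}\label{pf:meanlow}
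\noindent\textbf{Step 1: Information missing from the samples.}
Fix a channel $l$. Put $p_s=P_s\sigma_0$ and $g(u)=P_u(h_lp_{T-u})$. For $0\le k<N$, let $\psi_k$ equal $1$ on the first half of $[t_k,t_{k+1}]$, $-1$ on the second half, and $0$ elsewhere. Under $\tilde\PP$, the Gaussian variables
\[
\zeta_k=\tau^{-1/2}\int_0^T\psi_k(T-s)\,dy_l(s)
\]
are orthonormal and independent of the samples.

The formula $\sigma(t)=P_t\sigma_0+\int_0^tP_{t-s}(h\sigma(s))\cdot dy(s)$ gives $\tilde\E\sigma(s)=p_s$. By It\^o's isometry, it then gives $\tilde\E[\sigma(T)\zeta_k]=\tau^{-1/2}\int\psi_kg$. Every square-integrable estimator satisfies $\tilde\E[\Phi\zeta_k]=0$. Bessel's inequality yields
\begin{equation}\label{bessel}
\opt_N^2\ge\frac1\tau\sum_{k=0}^{N-1}\Big\|\int_0^T\psi_k(u)g(u)\,du\Big\|^2.
\end{equation}

\noindent\textbf{Step 2: Part (a).}
The function $g$ is continuous on $[0,T]$ and smooth on $(0,T)$. Taylor expansion in \eqref{bessel} on compact subintervals gives $\liminf\opt_N^2/\tau^2\ge\frac1{16}\int_0^T\|g'\|^2$.

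Suppose that $g$ is constant, so that $P_u(h_lp_{T-u})=P_T(h_l\sigma_0)$. An analytic semigroup is injective, so $h_lP_s\sigma_0=P_s(h_l\sigma_0)$ for $s\le T$. By analyticity this holds for all $s>0$. The semigroup $P$ is compact, positive and irreducible. By the Perron--Frobenius theorem for such semigroups \cite[Chapter VI]{EN}, there are $\mu\in\R$ and almost everywhere positive $\varphi,\varphi^*$ with $e^{\mu s}P_sv\to\ip v{\varphi^*}\varphi$ for all $v\in H$. Letting $s\to\infty$ gives $h_l\ip{\sigma_0}{\varphi^*}=\ip{h_l\sigma_0}{\varphi^*}$, so $h_l$ is constant. Choosing a nonconstant channel proves (a).

\noindent\textbf{Step 3: An inverse inequality.}
Let $N\ge4$ and $w=h_lp_T$. By \eqref{sg}, the function $g(u)-P_uw=P_u(h_l(p_{T-u}-p_T))$ has a bounded derivative on $(0,T/2]$. So for $t_{k+1}\le T/2$ we may replace $g(u)$ by $P_uw$ in \eqref{bessel}, at a cost of $O(\tau^2)$ in each integral. Put $\J_\tau=\frac2\tau\int_0^{\tau/2}P_s\,ds$ and $z=\mathcal L\J_\tau^2w$. Then
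\[
\int\psi_k(u)P_uw\,du=\frac\tau2P_{t_k}(1-P_{\tau/2})\J_\tau w=-\frac{\tau^2}4P_{t_k}z.
\]
With $d_N=(\opt_N+\tau)/\sqrt\tau$, it follows that
\begin{equation}\label{inv0}
\tau^2\sum_{t_{k+1}\le T/2}\|P_{t_k}z\|^2\le Cd_N^2.
\end{equation}
The left side is at least $c\tau\int_0^{T/4}\|P_uz\|^2du\ge c\tau\|z\|_{V'}^2$, by \eqref{square}. G\aa rding's inequality therefore gives
\[
\sqrt\tau\,\|\J_\tau^2w\|_V\le C\sqrt\tau\,(\|z\|_{V'}+\|w\|)\le Cd_N.
\]
Next, $\J_\tau w-\J_{2\tau}w=-\tau z/4$, which has norm at most $Cd_N$ by the term $k=0$ of \eqref{inv0}. Summing over dyadic refinements, we get
\[
\|w-\J_\tau^2w\|\le C\|w-\J_\tau w\|\le C\sum_{j\ge1}d_{2^jN}.
\]
Hence $\K_\tau(w)\le C\sum_{j\ge0}d_{2^jN}$.

Extend $w$ and $p_T$ by zero. For $|a|\le\sqrt\tau$ we have $\|w(\cdot+a)-w\|\le C\K_\tau(w)$ and $\|p_T(\cdot+a)-p_T\|\le C\sqrt\tau$. Moreover,
\[
p_T\,\big(h_l(\cdot+a)-h_l\big)=\big(w(\cdot+a)-w\big)-h_l(\cdot+a)\big(p_T(\cdot+a)-p_T\big).
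\]
The parabolic Harnack inequality \cite{Aronson} gives $p_T\ge c$ on $D'$. Summing over the channels, we arrive at
\begin{equation}\label{inverse}
\omega_{D'}\big(\sqrt{T/N}\big)\le CN^{-1/2}+C\sum_{j\ge0}(2^jN)^{1/2}\,\opt_{2^jN}.
\end{equation}
Since $\omega_{D'}$ is nondecreasing, (b) follows.

\noindent\textbf{Step 4: Part (c).}
Theorem \ref{thm:mean} with $\G=S$ gives $\opt_N\le CN^{-(1+\beta)/2}$. For $\beta=1$, the lower bound is (a).

For $\beta<1$, the left side of \eqref{inverse} is at least $cN^{-\beta/2}$. The terms with $j\ge j_0$ contribute at most $C2^{-j_0\beta/2}N^{-\beta/2}$. For a fixed large $j_0$ and all large $N$, these terms and $CN^{-1/2}$ can be absorbed on the left. The grids are nested, so $\opt_{2^jN}\le\opt_N$. The remaining terms thus give $\opt_N\ge cN^{-(1+\beta)/2}$.

Finally, let $\sigma'(T)$ be a conditionally independent copy of $\sigma(T)$ given the samples, and put $W=\|\sigma(T)-\sigma'(T)\|$. Then $\tilde\E W^2=2\opt_N^2$. Comparing both copies with the Yau--Yau output and using Theorem \ref{thm:mean} with $p=4$ gives $\tilde\E W^4\le C\opt_N^4$. By the Paley--Zygmund inequality, $W\ge\opt_N$ with probability at least $c$.

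Now $W\le\|\Phi-\sigma(T)\|+\|\Phi-\sigma'(T)\|$, and the two terms have the same law. Hence $\tilde\PP(\|\Phi-\sigma(T)\|\ge\opt_N/2)\ge c/2$. Since $\tilde\PP\ll\PP$, the $\PP$-probability of this event is also bounded below, uniformly in $N$ and $\Phi$. \hfill$\square$

\end{document}
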